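# Chattering in reach-avoid semi-Markov decision processes with time-varying obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how the optimal action depends on the horizon in finite reach-avoid semi-Markov decision processes whose obstacle set changes with the number of jumps. Fix a piecewise analytic sojourn law $F$ with $F(t)>0$ for all $t>0$. Fix also a pattern, that is, a sequence over a finite alphabet which selects the obstacle set at each jump. We prove that all finite models with this law and this pattern have finitely many switches on bounded ranges of horizons if and only if the pattern is eventually periodic. For every other pattern we construct a model with 13 states whose optimal first action alternates infinitely often. For exponential sojourn times we then determine all possible behaviours of the first action. For each $k\ge2$ there is one finite model, with a single state that can be blocked, in which the choice of the blocking epochs realizes every cover of $(0,\infty)$ by $k$ relatively closed sets as the sets of horizons at which the $k$ first actions are optimal.

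**Key Words:** Finite horizon semi-Markov decision processes; time-varying obstacles; reach-avoid probability; finite switching; chattering.

## 1 Introduction

In a reach-avoid problem, a controller tries to enter a target before a deadline without meeting an obstacle. Li and Guo [5] formulated this problem for semi-Markov decision processes (semi-MDPs) in which the obstacle set $B_n$ depends on the number $n$ of jumps, while the deadline is measured in real time. They treat the pair (state, number of jumps) as a homogeneous process and give a value iteration algorithm. In their flight example the obstacle is fixed or alternates between two positions, and they note that the policy depends on the horizon.

For homogeneous models with finitely many states and actions, this dependence is well understood when sojourn times are exponential. Miller [8] proved that a finite-horizon continuous-time MDP has a piecewise constant optimal policy. Rabe and Schewe [9] proved this for time-bounded reachability, including games and actions chosen only at jumps. The conditional decision procedure of Majumdar, Salamati and Soudjani [6] builds on this structure. Switching need not stop as the horizon tends to infinity [4], but switches cannot accumulate at a finite horizon. In deterministic control they can accumulate, which is called chattering [11]. Sussmann [10] observed that any measurable control is optimal for a suitably chosen smooth system.

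Time-varying obstacles fall outside the finiteness theorems, because the number of jumps is unbounded. Yet the only freedom they add to a finite model is a choice among finitely many sets at each jump. We therefore ask: *which motions of the obstacle preserve finite switching, and what can happen for the others?* Our contributions are the following.

1. **The patterns that preserve finite switching.** Let the sojourn law $F$ be piecewise analytic, with $F(t)>0$ for all $t>0$. For *every* obstacle pattern that is not eventually periodic, we construct a model with 13 states whose optimal first action alternates infinitely often on a bounded range of horizons (Theorem 3.1). Only one real parameter of the kernel depends on the pattern. This gives an exact characterization (Theorem 3.2). Its other direction adapts the local argument of [8, 9] and is included for completeness.

2. **A universal model.** For exponential sojourn times, the sets of horizons at which the first actions are optimal are relatively closed in $(0,\infty)$ and cover it. We prove that there is no other restriction, even when the finite kernel is fixed in advance and only one state can be blocked (Theorem 4.1). In contrast with [10], the system is not adapted to the prescribed behaviour. Only the blocking epochs are chosen.

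3. **An explicit example.** In a model with eight states and uniform sojourn times, opening one corridor exactly at the epochs that are perfect squares makes the optimal first action alternate along explicit horizons decreasing to $1/2$ (Proposition 5.1).

Section 2 describes the problem. Section 3 characterizes the patterns, Section 4 constructs the universal model, and Section 5 presents the example.

## 2 Description of the switching problem in semi-MDPs

We use the finite version of the model in [5],

$$\{E,\ (B_n:n\ge0),\ C,\ (A(x):x\in E),\ Q\}. \tag{2.1}$$

Its elements are as follows.

(1) $E$ is a finite state space, and $C\subset E$ is the target.

(2) $B_n\subset E\setminus C$ is the obstacle set at the $n$th decision epoch. The controller knows the whole sequence.

(3) $A(x)$ is a finite nonempty set of actions.

(4) $Q(y,t|x,a)$ is the probability that, after action $a$ at $x$, the next state is $y$ and the sojourn time is at most $t$. We assume $Q(y,0|x,a)=0$. A jump from a state to itself counts as a jump.

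The model has *sojourn law* $F$ if $Q(y,t|x,a)=p(y|x,a)F(t)$ for a transition probability $p$. In particular, $F(0)=0$.

Let $Z_m$ and $\sigma_m$ be the state and the time at the $m$th epoch. For a randomized history-dependent policy $\pi$, the reach-avoid probability is

$$\mathbb P_x^\pi\big(\text{for some }m:\ Z_m\in C,\ \sigma_m\le t,\ \text{and } Z_j\notin B_j\text{ for all }j<m\big).$$

Let $G_n(x,t)$ be its supremum over $\pi$ when the obstacle sequence is $(B_{n+j}:j\ge0)$. Thus $G_0$ is the maximal reach-avoid probability. We write $G_n(x)$ for the function $G_n(x,\cdot)$. For $x\notin B_n\cup C$, put

$$\mathcal L_n^a(x,t):=\sum_{y\in E}\int_{(0,t]}G_{n+1}(y,t-u)\,Q(y,du|x,a),\qquad A_n^*(x,t):=\mathop{\arg\max}_{a\in A(x)}\mathcal L_n^a(x,t).$$

The following facts are standard; see [2, 7] for finite-horizon semi-MDPs.

**Proposition 2.1.** We have $G_n=1$ on $C$, $G_n=0$ on $B_n$, and otherwise

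$$G_n(x,t)=\max_{a\in A(x)}\mathcal L_n^a(x,t). \tag{2.2}$$

For horizon $t$, it is optimal to choose an action in $A_m^*(Z_m,t-\sigma_m)$ at each epoch $m$ until the outcome is decided. Every optimal policy from $x\notin B_0\cup C$ chooses its first action in $A_0^*(x,t)$ with probability one.

*Proof.* There is $\delta>0$ with $Q(E,\delta|x,a)\le1/2$ for all $x,a$. Comparison with a binomial variable gives $\sup_\pi\mathbb P_x^\pi(\sigma_m\le t)\to0$. Apply backward induction to the problem restricted to $m$ jumps and let $m\to\infty$. This gives (2.2). Iterating (2.2) along the stated policy shows that it is optimal. Finally, conditioning on the first jump bounds the value of any $\pi$ by $\sum_a\pi_0(a|x)\mathcal L_0^a(x,t)$. ∎

**Remark 2.1.** These optimal policies use the remaining time. We do not use the reduction in [5, Proposition 2.2] to policies that depend only on the state and the epoch. Its proof matches the laws of states and actions, but not those of the elapsed times.

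**Definition 2.1.**

(i) The model has *finite switching* if, for every $T>0$, the interval $[0,T]$ can be divided into finitely many intervals and points on each of which all the maps $A_n^*(x,\cdot)$ are constant.

(ii) The model *chatters on $[0,T]$* if there are a state $x$, actions $\alpha\ne\beta$ and horizons $T\ge t_1>t_2>\cdots$ such that $A_0^*(x,t_i)$ is alternately $\{\alpha\}$ and $\{\beta\}$.

By Proposition 2.1, chattering cannot be removed by breaking ties differently or by randomizing.

**Definition 2.2.**

(i) A *pattern* is a sequence $b=(b_n:n\ge0)$ over a finite alphabet. A model *follows* $b$ if $B_n$ is a function of $b_n$.

(ii) A *gate model* has a distinguished state $o$, the gate, and is driven by a binary pattern: $B_n=\emptyset$ if $b_n=1$, and $B_n=\{o\}$ if $b_n=0$.

**Definition 2.3.** Extend functions on $[0,\infty)$ by zero to the negative axis. A point $\tau$ is *regular* for a function if, on each side of $\tau$, the function agrees near $\tau$ with some function analytic at $\tau$. The function is *piecewise analytic* if all points are regular.

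Equivalently, on each bounded interval the function has finitely many pieces, each extending analytically past its endpoints. Exponential, phase-type, uniform and deterministic laws are piecewise analytic.

Throughout, $z_+:=\max(z,0)$ and $I\phi(t):=\int_0^t\phi(u)\,du$. Our constructions contain an absorbing state $\partial\notin C$, which receives all transition probability not assigned elsewhere. A state has one action unless stated otherwise.

## 3 Characterization of the patterns with finite switching

We first treat eventually periodic obstacles, and then construct a chattering model for every other pattern.

### 3.1 Eventually periodic obstacles

The next lemma carries Miller's lexicographic comparison of derivatives over to Volterra equations.

**Lemma 3.1.** Let finitely many bounded measurable functions $w_i$ satisfy

$$w_i(s)=\max_a\Big[h_{ia}(s)+\sum_j\int_0^s q_{iaj}(s-u)w_j(u)\,du\Big] \tag{3.1}$$

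for small $s>0$. Assume that the maxima are over finite sets and that $h_{ia}$, $q_{iaj}$ are analytic at $0$. Then each $w_i$ agrees, for small $s>0$, with a function analytic at $0$.

*Proof.* Order formal power series by the first coefficient in which they differ, and read (3.1) in this order. The coefficients of degree at most $m$ on the right depend only on the coefficients of the $w_j$ of degree less than $m$. Hence (3.1) has a formal solution $\hat w$.

For each $i$, fix an action attaining the formal maximum. The resulting linear Volterra system has a unique formal solution, and Picard iteration in a complex disc gives an analytic solution. Thus $\hat w$ converges near $0$.

For convergent series, the formal order is the order of the values at small $s>0$. So $\hat w$ solves (3.1) for small $s>0$. There $\max_i|w_i-\hat w_i|$ is bounded by a constant times its own integral, and Gronwall's inequality gives $w=\hat w$. ∎

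**Proposition 3.1.** If all $Q(y,\cdot|x,a)$ are piecewise analytic and $(B_n)$ is eventually periodic, then the model has finite switching.

*Proof.* The convolution of a piecewise analytic function with $Q(y,du|x,a)$ is piecewise analytic. Indeed, atoms produce translates, and two analytic pieces produce an integral of an analytic function between limits that are piecewise affine in $t$.

The sequence $(B_n)$ has finitely many distinct tails. Hence (2.2) is a finite system

$$w_i(t)=\max_a\Big[H_{ia}(t)+\sum_j\int w_j(t-u)\,Q_{iaj}(du)\Big]$$

with piecewise analytic $H_{ia}$ and $Q_{iaj}$. Suppose that some point is not regular for some $w_i$. Such points form a closed subset of $[0,\infty)$, so there is a least one, $\tau$.

Choose $\eta>0$ such that each $Q_{iaj}$ has on $[0,2\eta]$ a density $q_{iaj}$ that extends analytically to a neighbourhood of $[-2\eta,2\eta]$. For $|t-\tau|<\eta$, the integral above equals

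$$\int (w_j\mathbf 1_{(-\infty,\tau-\eta]})(t-u)\,Q_{iaj}(du)+\int_{\tau-\eta}^{\tau}q_{iaj}(t-v)w_j(v)\,dv+\int_\tau^t q_{iaj}(t-v)w_j(v)\,dv.$$

The first term is piecewise analytic by the choice of $\tau$, and the second is analytic near $\tau$. Each of the substitutions $t=\tau+s$ and $t=\tau-s$ therefore gives a system of the form (3.1). By Lemma 3.1, $\tau$ is regular for all $w_i$, a contradiction.

Thus the finitely many functions $\mathcal L_n^a(x,\cdot)$ are piecewise analytic. On each bounded piece, the difference of two of them either vanishes identically or has finitely many zeros. ∎

### 3.2 Construction of a chattering model

Aperiodicity enters only through the following lemma.

**Lemma 3.2.** Let $b$ be a binary pattern that is not eventually periodic.

(i) There is a binary sequence $(\xi_j:j\ge1)$ such that the numbers $L(n):=\min\{j\ge1:b_{n+j}\ne\xi_j\}$ are all finite and form an unbounded sequence.

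(ii) Put $N_L:=\min\{n\ge2:L(n)\ge L\}$. Then $N_L\le2L(N_{L+1}-N_L)$ for infinitely many $L$.

*Proof.* (i) The tails $(b_{n+j}:j\ge1)$ are pairwise distinct. Their set $\Omega$ of limit points is nonempty, compact and invariant under the shift. We need a point $\xi\in\Omega$ that is not a tail. If $\Omega$ contains no tail, any point will do. If it contains one, it contains all later ones, and so it has no isolated point. It is then uncountable, and $\xi$ again exists.

(ii) By (i), $N_L$ is nondecreasing and tends to infinity. If the assertion fails, then $N_{L+1}<N_L(1+\frac1{2L})$ for all large $L$, so $N_L=O(\sqrt L)$. Then $N_{L+1}-N_L<N_L/(2L)<1$ for large $L$. Thus $N_L$ is eventually constant, a contradiction. ∎

**Theorem 3.1.** Let $F$ be a piecewise analytic sojourn law with $F(t)>0$ for all $t>0$, and let $T>0$. There are gate models $\mathcal M_\gamma$, $\gamma\in[0,1]$, with sojourn law $F$, 13 states and at most three actions per state, with the following property. For every binary pattern $b$ that is not eventually periodic, some $\mathcal M_\gamma$ driven by $b$ chatters on $[0,T]$.

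*Proof.* Write $K\phi(t):=\int_{(0,t]}\phi(t-u)F(du)$ and $F_j:=K^j1$.

*Step 1: constants.* To the right of $0$, $F$ is analytic with a zero of some order $\nu\ge1$. Then $F_2$ is analytic there with a zero of order $2\nu$. Both leading coefficients are positive. We can therefore choose $t_0\in(0,T]$ and $m>0$ such that $F(t_0)\le1/2$ and, on $(0,t_0]$, both functions are analytic and

$$(F_2/F)'>0,\qquad m\frac{t^{\nu-1}}{(\nu-1)!}\le F'(t)\le2m\frac{t^{\nu-1}}{(\nu-1)!}.$$

Consequently,

$$m^nI^{\nu n}\phi\le K^n\phi\le(2m)^nI^{\nu n}\phi\quad\text{on }[0,t_0],\ \text{for }\phi\ge0. \tag{3.2}$$

Let $M:=\sup_{(0,t_0]}F'$. Each $F_j$ is nondecreasing and $M$-Lipschitz on $[0,t_0]$.

Put $t_*:=t_0/2$. Let $\ell$ be the positive multiple of $F_2-\frac{F_2(t_*)}{F(t_*)}F$ with $\ell'(t_*)=3M$. Then, for some $s_0\in(0,t_*]$,

$$\ell\le0\ \text{ on }[0,t_*],\qquad 2Ms\le\ell(t_*+s)\le4Ms\quad(0\le s\le s_0). \tag{3.3}$$

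Finally, put $\lambda_j:=2^{-j}F_{j+1}(t_*)/M>0$. The inequality $F_{j+2}\le F\cdot F_{j+1}$ and (3.2) give

$$\lambda_{j+1}\le\lambda_j/4,\qquad \lambda_j^{1/j}\to0. \tag{3.4}$$

*Step 2: the model.* The target is $\{c_0\}$. A state $c_1$ and the gate $o$ both jump to $c_0$. A state $r$ jumps to $r$ or $o$, each with probability $1/2$. Its value is

$$g_n:=G_n(r)=\sum_{j\ge1}2^{-j}b_{n+j}F_{j+1}.$$

Put $d_n:=g_n-\gamma F$. To a combination $\phi=p_0F+p_1F_2+p_2g_n$, associate the action that jumps to $c_0$, $c_1$, $r$, $o$ with probabilities

$$\tfrac14+\eta p_0,\qquad \tfrac14+\eta p_1,\qquad \tfrac18+\tfrac12\eta p_2,\qquad \tfrac18+\tfrac12\eta p_2.$$

Its value at epoch $n$ is $\frac14(F+F_2+g_n)+\eta\phi$. We need only $\phi\in\{d_n,-d_n,\ell,12\ell\}$. Their coefficients do not depend on $n$, and one small $\eta>0$ makes all these actions admissible for all $\gamma\in[0,1]$.

Three states $y_0,y_1,y_2$ have the two actions associated with $\pm d_n$. State $y_1$ also has the action associated with $12\ell$, and $y_2$ the one associated with $\ell$. Hence

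$$G_n(y_1)-G_n(y_0)=\eta u_n,\qquad G_n(y_2)-G_n(y_0)=\eta v_n,$$

where $u_n:=(12\ell-|d_n|)_+$ and $v_n:=(\ell-|d_n|)_+$.

Let $[\rho,y]$ denote a state that jumps to itself with probability $\rho$ and to $y$ with probability $\rho$. Put $\rho_2:=1/2$ and $\rho_1:=\rho_2/(100\cdot2^{\nu+1})$. The initial state $x$ has two actions:

- $\alpha$ leads to $[\rho_1,y_1]$ with probability $\rho_1$ and to $[\rho_2,y_0]$ with probability $\rho_2$;
- $\beta$ leads to $[\rho_1,y_0]$ with probability $\rho_1$ and to $[\rho_2,y_2]$ with probability $\rho_2$.

Together with $\partial$, there are 13 states. The route through $[\rho,y]$ reaches $y$ at epoch $n\ge2$ with probability $\rho^n$. Therefore $\mathcal L_0^\alpha(x,\cdot)-\mathcal L_0^\beta(x,\cdot)=\eta\Delta$, where

$$\Delta:=\sum_{n\ge2}\big(\rho_1^nK^nu_n-\rho_2^nK^nv_n\big). \tag{3.5}$$

It suffices to show that $\Delta$ takes both signs in every right neighbourhood of $t_*$.

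*Step 3: the parameter.* Take $\xi$ from Lemma 3.2 and set

$$\gamma:=\frac{M}{F(t_*)}\sum_{j\ge1}\xi_j\lambda_j\in[0,1],\qquad \delta_n:=\frac{|d_n(t_*)|}{M}=\Big|\sum_{j\ge1}(b_{n+j}-\xi_j)\lambda_j\Big|.$$

By (3.4),

$$\tfrac23\lambda_{L(n)}\le\delta_n\le\tfrac43\lambda_{L(n)}. \tag{3.6}$$

On $[0,t_0]$, the function $d_n$ is a difference of two nondecreasing $M$-Lipschitz functions, so it is $M$-Lipschitz. By (3.3), $u_n=v_n=0$ on $[0,t_*]$, and for $0\le s\le s_0$,

$$\begin{aligned}M(23s-\delta_n)_+&\le u_n(t_*+s)\le M(49s-\delta_n)_+,\\ M(s-\delta_n)_+&\le v_n(t_*+s)\le M(5s-\delta_n)_+.\end{aligned} \tag{3.7}$$

For $s\in(0,s_0]$ write $e_n:=Mm^ns^{\nu n+1}/(\nu n+1)!$. From (3.2) and (3.7),

$$K^nu_n(t_*+s)\le49\cdot2^ne_n,\qquad K^nv_n(t_*+s)\le5\cdot2^ne_n. \tag{3.8}$$

Also, if $\phi\ge0$ and $\phi(t_*+s')\ge M(s'-s/2)_+$ for $0\le s'\le s$, then

$$K^n\phi(t_*+s)\ge2^{-\nu n-1}e_n. \tag{3.9}$$

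*Step 4: negative values.* By (3.4), there are arbitrarily large $L$ with $\lambda_{L+1}\le\lambda_L/300$. For such $L$, take $s:=\lambda_L/100$.

If $L(n)\le L$, then $\delta_n>49s$ by (3.6). Thus $u_n=v_n=0$ on $[0,t_*+s]$, and the $n$th term of (3.5) vanishes at $t_*+s$.

If $L(n)>L$, then $\delta_n\le s/2$, so (3.9) applies to $v_n$. The $n$th term is then at most

$$49\cdot2^n\rho_1^ne_n-2^{-\nu n-1}\rho_2^ne_n=(2\rho_1)^ne_n\big(49-\tfrac12100^n\big)<0.$$

Such $n\ge2$ exist, so $\Delta(t_*+s)<0$.

*Step 5: positive values.* Take a large $L$ as in Lemma 3.2(ii). Put $N:=N_L$, $j:=N_{L+1}-N_L$ and $s:=\lambda_L/8$. Then $j\ge1$ and $N\le2Lj$.

For $2\le n<N+j$ we have $L(n)\le L$. Hence $\delta_n>5s$, and $v_n=0$ on $[0,t_*+s]$. On the other hand, $\delta_N\le\frac{32}3s<\frac{23}2s$, so (3.9) applies to $u_N$.

We have $e_{n+1}\le ms^\nu e_n$, and $ms^\nu\le1/2$ for large $L$. Using (3.8) and $\rho_2=1/2$,

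$$\Delta(t_*+s)\ge\rho_1^N2^{-\nu N-1}e_N-5\sum_{n\ge N+j}e_n\ge e_N\Big[\tfrac12(2^{-\nu}\rho_1)^{2Lj}-10(ms^\nu)^j\Big].$$

This is positive as soon as $20ms^\nu<(2^{-\nu}\rho_1)^{2L}$. That inequality holds for large $L$, because $\lambda_L^{1/L}\to0$. ∎

Combining the two subsections gives the characterization.

**Theorem 3.2.** Let $F$ be a piecewise analytic sojourn law and $b$ a pattern. The following are equivalent.

(i) Every finite model with sojourn law $F$ that follows $b$ has finite switching.

(ii) No such model with 13 states chatters on $[0,1]$.

(iii) Either $b$ is eventually periodic, or $F(t)=0$ for some $t>0$.

*Proof.* Clearly (i) implies (ii). Suppose (iii) fails. Then the indicator sequence of some letter in $b$ is not eventually periodic. A gate model driven by that sequence follows $b$, so (ii) fails by Theorem 3.1.

Now assume (iii). If $b$ is eventually periodic, Proposition 3.1 gives (i). If $F(t_1)=0$ with $t_1>0$, at most $m:=\lceil T/t_1\rceil$ jumps occur in time $T$. On $[0,T]$, the map $A_n^*(x,\cdot)$ then depends only on $x$ and $(B_n,\dots,B_{n+m})$. There are finitely many such words, and each extends to a periodic sequence. Proposition 3.1 again gives (i). ∎

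**Remark 3.1.** If $b$ has infinitely many ones and arbitrarily long runs of zeros, we may take $\xi=0$ and $\gamma=0$. Thus the single model $\mathcal M_0$ chatters for almost every sequence of fair coin tosses, revealed to the controller in advance. By contrast, the nested obstacle sequences of [5, Theorem 4.2] are eventually constant when $E$ is finite. For piecewise analytic kernels they have finite switching.

## 4 Construction of a universal model

In this section the sojourn law is $F(t)=1-e^{-t}$. Put $V_n(y,t):=e^tG_n(y,t)$. Then (2.2) becomes

$$V_n(x)=\max_{a\in A(x)}\sum_y p(y|x,a)\,IV_{n+1}(y),\qquad x\notin B_n\cup C. \tag{4.1}$$

To prescribe where an action is optimal, we need differences of values that vanish exactly outside given intervals. The difficulty is that a difference created at epoch $n$ is integrated $n$ times before it affects the first decision. We shall use the maxima in (4.1) to keep its support compact after every integration.

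### 4.1 Simulation through one gate

Let $\mathcal H$ be the class of functions on Euclidean spaces that are differences of two maxima of finitely many rational linear forms. It is closed under rational linear combinations. It is also closed under maxima, since

$$\max(f_1-f_2,f_3-f_4)=\max(f_1+f_4,f_3+f_2)-(f_2+f_4).$$

Hence it is closed under minima and composition.

Balaji et al. [1] simulate programs with maxima, sums and differences by value iteration in discrete time. The next lemma uses that idea, and adds a way to select the instructions through one gate.

**Lemma 4.1.** Let $p\ge2$, and let $\mathcal N_q:\mathbb R^{d+2}\to\mathbb R^d$, $q\in\mathbb Z/p\mathbb Z$, have coordinates in $\mathcal H$. There are $\theta>0$ and a gate model with rational transition probabilities and states $z_j^\pm$, $1\le j\le d$, with the following property. Define

$$\mathcal T_q\Phi(t):=\theta\int_0^t\mathcal N_q\big(\Phi(u),u,u^2/2\big)\,du.$$

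For every sequence $(q_n)$ with $q_0=0$ and $q_{n+1}-q_n\in\{0,1\}$, there is a binary pattern for which

$$\big(IV_1(z_j^+)-IV_1(z_j^-)\big)_{j\le d}=\lim_{m\to\infty}\mathcal T_{q_0}\mathcal T_{q_1}\cdots\mathcal T_{q_{m-1}}0. \tag{4.2}$$

*Proof.* The states are $c_0,c_1,c_2,o,\partial$ and $z_{q,j}^\pm$. The target is $\{c_0\}$. State $c_2$ jumps to $c_1$, while $c_1$ and $o$ jump to $c_0$. Put $U_n(y):=IV_{n+1}(y)$ and $\omega(t):=e^t-1-t$. Then

$$U_n(c_0)-U_n(c_1)=t,\qquad U_n(c_1)-U_n(c_2)=t^2/2,\qquad U_n(o)=b_{n+1}\omega.$$

Let $\Phi_n^q$ have coordinates $U_n(z_{q,j}^+)-U_n(z_{q,j}^-)$. A state outside the target needs at least one jump, so its $V$-value lies in $[0,e^t-1]$. Whatever the remaining transitions are, the coordinates of $\Phi_n^q$ therefore lie in $[-\omega,\omega]$. It follows that, coordinatewise,

$$\Phi_n^{q+b_{n+1}}=\Phi_n^q+\max\Big\{-2U_n(o),\ \min\big\{\Phi_n^{q+1}-\Phi_n^q,\ 2U_n(o)\big\}\Big\}.$$

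By the closure properties of $\mathcal H$,

$$\mathcal N_{q,j}\big(\Phi_n^{q+b_{n+1}},t,t^2/2\big)=\max_a\ell^+_{q,j,a}(U_n)-\max_a\ell^-_{q,j,a}(U_n),$$

where the $\ell^\pm_{q,j,a}$ are rational linear forms on $\mathbb R^E$ that depend only on the given maps.

Add the same large integer to all coefficients of all these forms, so that the coefficients become nonnegative. The differences of the maxima do not change. Choose a rational $\theta>0$ such that the coefficients of each $\theta\ell^\pm_{q,j,a}$ sum to at most one. Use them as the transition probabilities of action $a$ at $z_{q,j}^\pm$. Then (4.1) gives

$$\Phi_n^q=\mathcal T_q\Phi_{n+1}^{q+b_{n+2}}.$$

Take $b_{n+2}:=q_{n+1}-q_n$, with $b_0,b_1$ arbitrary, and put $z_j^\pm:=z_{0,j}^\pm$. The left side of (4.2) equals $\mathcal T_{q_0}\cdots\mathcal T_{q_{m-1}}\Phi_m^{q_m}$ for every $m$. Let $\Lambda$ be a common Lipschitz constant of the $\mathcal N_q$ in the maximum norm. Replacing $\Phi_m^{q_m}$ by $0$ changes this expression on $[0,T]$ by at most $e^T(\theta\Lambda T)^m/m!$, which tends to zero. ∎

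### 4.2 Ramps and markers

We need some continuously differentiable, piecewise quadratic functions. Let $\chi$ equal $0$ on $(-\infty,0]$, $2z^2$ on $[0,\frac12]$, $1-2(1-z)^2$ on $[\frac12,1]$, and $1$ on $[1,\infty)$. For $e\in\{1,2\}$ put

$$h_e(z):=\int_0^z\min(u_+,1)\,du-(e-\tfrac12)\chi(z).$$

Since $\chi(z)\ge z^2$ on $[0,1]$, we have $h_e\le0$ on $(-\infty,1]$. Also $h_e(z)=z-e$ for $z\ge1$.

Let $\vartheta\ge0$ equal $z-\frac32z^2$ on $[0,\frac12]$ and $\frac12(1-z)^2$ on $[\frac12,1]$. Define

$$\varphi(z):=\chi(3z)-\chi(3z-2),\qquad \psi(z):=\begin{cases}-\vartheta(1-3z),&0\le z\le\frac13,\\ 3z-1,&\frac13\le z\le\frac23,\\ \varphi(z)+\vartheta(3z-2),&\frac23\le z\le1,\\ 0,&\text{otherwise.}\end{cases}$$

Both functions vanish outside $(0,1)$, and $\varphi\ge0$. On the first third of $[0,1]$ we have $\psi\le0$, on the middle third $\varphi=1$, and on the last third $\psi\ge\varphi$.

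For an interval $J=[\tau,\tau+w]\subset(0,\infty)$, write $f_J(t):=f((t-\tau)/w)$, and let $J^*$ be the middle third of $J$.

**Definition 4.1.** Let $\gamma>0$.

(i) A *ramp* of height $\gamma$ on $J$ is a pair $(P,H)$ of continuous functions such that $H\le0\le P$ on $[0,\tau]$, while $P(t)=\gamma$ and $H(t)=\gamma(t-\tau)/w$ for all $t\ge\tau$.

(ii) The *marker* of height $\gamma$ on $J$ is the pair $\gamma(\varphi_J,\psi_J)$.

Each of $\chi',h_e',\varphi',\psi'$ is a finite sum $f(z)=\sum_j d_j(z-z_j)_+$ with rational $d_j$ and rational $z_j\ge0$. For such $f$ define

$$\hat f(P,H):=\sum_j d_j(H-z_jP)_+,$$

which belongs to $\mathcal H$. Put $S_e:=(\widehat{\chi'},\widehat{h_e'})$ and $\Gamma:=(\widehat{\varphi'},\widehat{\psi'})$. These maps are applied to pairs of functions pointwise in $t$.

**Lemma 4.2.**

(i) Let $R$ be a ramp of height $\gamma$ on $J$. Then $IS_e(R)$ is a ramp of height $\gamma|J|$ on $J+e|J|$, and $I\Gamma(R)$ is the marker of height $\gamma|J|$ on $J$.

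(ii) Let $W=\sum_l\gamma_l(\varphi_{J_l},\psi_{J_l})$ be a finite sum of markers on disjoint intervals. Then

$$I\Gamma(W)=\sum_l\gamma_l|J_l^*|\,(\varphi_{J_l^*},\psi_{J_l^*}),\qquad I\widehat{\chi'}(W)=\sum_l\gamma_l|J_l^*|\,\chi_{J_l^*}.$$

*Proof.* We have $\hat f(P,H)=Pf(H/P)$ if $P>0$, and $\hat f(P,H)=0$ if $H\le0\le P$. Hence $\hat f(R)=\gamma f_J$. Also $I[(g')_J]=|J|\,g_J$ for $g\in\{\chi,h_e,\varphi,\psi\}$. Thus

$$IS_e(R)=\gamma|J|\,(\chi_J,(h_e)_J),\qquad I\Gamma(R)=\gamma|J|\,(\varphi_J,\psi_J).$$

The properties of $h_e$ now give (i).

If $f$ vanishes on $[1,\infty)$, then $\hat f(P,H)=0$ also for $H\ge P\ge0$; the case $P=0$ follows by continuity. So $\hat f$ maps the marker of height $\gamma$ on $J$ to $\gamma f_{J^*}$. This applies to $f=\chi',\varphi',\psi'$. At each $t$, at most one summand of $W$ is nonzero. Therefore $\hat f(W)=\sum_l\gamma_lf_{J_l^*}$, and integration gives (ii). ∎

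Thus one pair of functions can carry any finite number of markers through any number of integrations, and each marker stays inside its original interval.

### 4.3 The sets of horizons at which an action is optimal

Fix $k\ge2$. The vector $\Phi$ in Lemma 4.1 will consist of two scalars $X,Y$, two pairs $R_1,R_2$, pairs $W_{i,e}$, and scalars $\Psi_i$, where $1\le i\le k$ and $e\in\{1,2\}$.

We describe each map $\mathcal N_q$ by assignments, whose right sides refer to the old values. The operator $\mathcal T_q$ performs the assignments and then applies $\theta I$ to every coordinate. All instructions contain

$$W_{i,e}\leftarrow\Gamma(W_{i,e}),\qquad \Psi_i\leftarrow\widehat{\chi'}(W_{i,1})-\widehat{\chi'}(W_{i,2}), \tag{4.3}$$

except for the change in the last row of Table 1. Any of $X,Y,R_1,R_2$ that is not assigned is set to zero.

**Table 1: The instructions**

| Instruction | Assignment (for both values of $e$) |
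|---|---|
| load | $(X,Y)\leftarrow(t,\ t^2/2)$ |
| squeeze | $(X,Y)\leftarrow(X,\ 2Y)$ |
| cut | $(X,Y)\leftarrow(X-Y,\ (X-Y)_+)$ |
| seed | $R_e\leftarrow(X_+,\ Y-2X_+)$ |
| move | $R_e\leftarrow S_1(R_e)$ |
| spread | $R_e\leftarrow S_e(R_e)$ |
| deposit $i$ | $W_{i,e}\leftarrow\Gamma(W_{i,e})+\Gamma(R_e)$ |

The first six instructions place two matching ramps near prescribed points.

**Lemma 4.3.** Let $0<\tau_1<\tau_2<2\tau_1$ and $\varepsilon>0$. There are $l,m_1,m_2\ge1$ with the following property. Apply to any continuous $\Phi$, in this order, the operators

$$\text{load},\quad \text{squeeze ($l$ times)},\quad\text{cut},\quad\text{seed},\quad\text{move ($m_1$ times)},\quad\text{spread ($m_2$ times)}.$$

Then each $R_e$ is a ramp on a subinterval of $[\tau_e,\tau_e+\varepsilon]$. The two ramps have the same height, their intervals have the same length, and they do not depend on $\Phi$. If seed is applied twice instead of once, then $R_1=R_2=0$.

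*Proof.* By positive homogeneity, the factors $\theta$ only multiply the results by a common constant, so we omit them. After the last squeeze, $X-Y$ equals

$$Z(t):=\frac{t^{l+2}}{(l+2)!}-2^l\frac{t^{l+3}}{(l+3)!}.$$

Put $v:=(l+3)2^{-l}$ and $\bar v:=(l+4)2^{-l}$. The function $Z$ is positive on $(0,v)$, and negative and decreasing on $(v,\infty)$.

After cut, $X=IZ$ and $Y=I(Z_+)$. The function $X$ is positive exactly on $(0,\bar v)$, has its maximum $\mu$ at $v$, and is concave on $[v,\bar v]$. Moreover $Y=X$ on $[0,v]$ and $Y=\mu$ on $[v,\infty)$.

After seed, both pairs equal $(P,H)$ with $P=I(X_+)$ and $H=IY-2P$. On $[0,v]$ we have $H=-P\le0$. On $[v,\bar v]$, concavity gives $2\int_v^tX\ge\mu(t-v)$, so again $H\le0$. On $[\bar v,\infty)$, $P$ is a constant $\gamma\in(0,\mu\bar v]$ and $H$ is affine with slope $\mu$. Also $-2\gamma\le H(\bar v)\le0$. Hence $(P,H)$ is a ramp on an interval $[\tau,\tau+w]$ with

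$$\bar v\le\tau\le3\bar v,\qquad w=\gamma/\mu\le\bar v.$$

Take $m_1:=\lceil(2\tau_1-\tau_2)/w\rceil$ and $m_2:=\lceil(\tau_2-\tau_1)/w\rceil$. By Lemma 4.2(i), the interval of $R_e$ is translated by $(m_1+em_2)w\in[\tau_e,\tau_e+3w]$, and the heights remain equal. The final interval lies in $[\tau_e,\tau_e+7\bar v]$. It remains to choose $l$ with $7\bar v\le\varepsilon$.

Finally, one seed sets $X=Y=0$, so a second seed sets $R_1=R_2=0$. Move and spread preserve zero. ∎

**Theorem 4.1.** For every $k\ge2$ there is a finite gate model with sojourn law $1-e^{-t}$, rational transition probabilities, and a state $x$ with $A(x)=\{1,\dots,k\}$, such that the following are equivalent for $D_1,\dots,D_k\subset(0,\infty)$.

(i) The sets $D_i$ are closed in $(0,\infty)$, and their union is $(0,\infty)$.

(ii) For some binary pattern, $D_i=\{t>0:i\in A_0^*(x,t)\}$ for all $i$.

*Proof.* For exponential sojourn times the functions $\mathcal L_0^a(x,\cdot)$ are continuous. So (ii) implies (i) in every such model. We construct the model and prove the converse.

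*Step 1: the model.* Take $p:=7k$. For $1\le i\le k$, give the numbers $7i-6,\dots,7i$ modulo $p$ to the instructions

$$\text{deposit }i,\quad\text{spread},\quad\text{move},\quad\text{seed},\quad\text{cut},\quad\text{squeeze},\quad\text{load}. \tag{4.4}$$

In particular, instruction $0$ is load. Apply Lemma 4.1, and let $z_i^\pm$ be the two states for the coordinate $\Psi_i$.

Add a state $x$. Under action $i$, it jumps with probability $1/k$ to $z_i^-$ and to each $z_j^+$ with $j\ne i$. If $\Psi_i^\infty$ denotes the $\Psi_i$-coordinate of (4.2), then

$$e^t\mathcal L_0^i(x,t)=\frac1k\sum_{j=1}^k IV_1(z_j^+)(t)-\frac1k\Psi_i^\infty(t). \tag{4.5}$$

This model does not depend on the sets $D_i$.

*Step 2: covering the complements.* Assume (i), and put $O_i:=(0,\infty)\setminus D_i$. In each component of $O_i$, choose a strictly increasing sequence $(t_j:j\in\mathbb Z)$ that tends to the two ends of the component and satisfies $t_{j+2}<2t_j$. For each $j$, form the triple

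$$\tau_1:=t_j,\qquad \tau_2:=t_{j+2},\qquad \varepsilon:=\tfrac12\min(t_{j+1}-t_j,\ t_{j+3}-t_{j+2}).$$

The countably many triples belonging to $O_i$ have two properties.

(a) For each fixed $e$, the intervals $[\tau_e,\tau_e+\varepsilon]$ are pairwise disjoint.

(b) Each $[\tau_1,\tau_2+\varepsilon]$ lies in $O_i$, and the intervals $[\tau_1+\varepsilon,\tau_2]$ cover $O_i$.

*Step 3: the pattern.* To a triple of $O_i$ assign the block (4.4), with spread, move and squeeze repeated as Lemma 4.3 requires. Let $(q_n)$ consist of $q_0=0$, followed by blocks for $i=1,\dots,k,1,\dots,k,\dots$, with each triple used exactly once. If $O_i$ is empty, use for $i$ blocks in which seed is doubled. The increments of $(q_n)$ are $0$ or $1$, so Lemma 4.1 supplies a pattern.

*Step 4: the values.* Truncate the composition in (4.2) at the end of a block. The operators act from right to left. So each block performs the operations of Lemma 4.3 and then a deposit.

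By Lemma 4.2(i), the deposit for a triple of $O_i$ adds to $W_{i,e}$ a marker inside $[\tau_e,\tau_e+\varepsilon]$. A block with a doubled seed adds nothing. By (a), Lemma 4.2(ii) and induction, each $W_{i,e}$ remains a sum of markers on disjoint intervals. Each subsequent operator shrinks every marker to its middle third, independently of the other markers. The two markers from one block keep equal heights and equal lengths.

After the last operator $\mathcal T_{q_0}$, the coordinate $\Psi_i$ is therefore a sum with one term for each triple used. This term has the form

$$c\,(\chi_{J_1}-\chi_{J_2}),\qquad c>0,\quad J_e\subset[\tau_e,\tau_e+\varepsilon].$$

It is nonnegative, vanishes outside $[\tau_1,\tau_2+\varepsilon]$, and equals $c$ on $[\tau_1+\varepsilon,\tau_2]$. It does not depend on where the composition was truncated.

Passing to the limit and using (b), we find that $\Psi_i^\infty\ge0$, with strict inequality exactly on $O_i$. Since the $D_i$ cover $(0,\infty)$, we have $\min_i\Psi_i^\infty=0$. By (4.5), action $i$ is optimal at $t>0$ exactly when $t\in D_i$. ∎

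**Corollary 4.1.** Consider the model of Theorem 4.1 with $k=2$, and let $0<\varepsilon<T$. For some binary pattern, every map $t\mapsto f(t)\in A_0^*(x,t)$ is discontinuous on a subset of $[0,T]$ of Lebesgue measure greater than $T-\varepsilon$.

*Proof.* Construct a Cantor set in $(0,T)$ of measure greater than $T-\varepsilon$ by successively removing middle intervals. Let $O_1$ and $O_2$ be the unions of the intervals removed at odd and at even stages. Apply Theorem 4.1 to their complements. Then $f=2$ on $O_1$ and $f=1$ on $O_2$, and every point of the Cantor set lies in the closure of both. ∎

## 5 Plane flight example

We close with a small model in which the alternating horizons can be written down.

**Example 5.1.** A plane leaves airport $0$ for destination $C=\{7\}$. States $1$ and $2$ are waypoints, $3$ is a holding area, $4$ is a corridor, $5$ is a detour, and $6$ is a diversion that ends the flight. All sojourn times are uniform on $[0,1]$. The corridor is the gate:

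$$B_n:=\begin{cases}\emptyset,&n\text{ is a perfect square},\\ \{4\},&\text{otherwise.}\end{cases}$$

States $6$ and $7$ are absorbing. The other transitions are given in Table 2.

**Table 2: Transition probabilities**

| State | Action | Next states and probabilities |
|---|---|---|
| 0 | $\alpha$ | 1 with probability 1 |
| 0 | $\beta$ | 2 with probability 1 |
| 1 | $\alpha$ | 2 with probability 1/2; each of 3, 4, 6, 7 with probability 1/8 |
| 1 | $\beta$ | each of 2, 5 with probability 1/2 |
| 2 | $\alpha$ | 1 with probability 1/2; each of 3, 4, 6, 7 with probability 1/8 |
| 3 | $\alpha$ | each of 3, 4 with probability 1/2 |
| 4, 5 | $\alpha$ | 7 with probability 1 |

**Proposition 5.1.** For $k\ge1$ let

$$T_k:=\frac12+\frac{2^{1-4k}}{(2k+2)!}.$$

At state $0$ with horizon $T_k$, the unique optimal first action is $\alpha$ for odd $k$ and $\beta$ for even $k$.

*Proof.* On $[0,1]$, convolution with the sojourn law is $I$. Let $b$ be the indicator sequence of the squares, and put

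$$g_n(t):=G_n(3,t)=\sum_{j\ge1}2^{-j}b_{n+j}\frac{t^{j+1}}{(j+1)!},\qquad u_n(t):=\big(t(t-\tfrac12)-g_n(t)\big)_+.$$

By (2.2),

$$G_n(1)-G_n(2)=\tfrac14u_n-\tfrac12I\big(G_{n+1}(1)-G_{n+1}(2)\big).$$

Iterating gives

$$\mathcal L_0^\alpha(0,\cdot)-\mathcal L_0^\beta(0,\cdot)=\frac14\sum_{n\ge1}\big(-\tfrac12\big)^{n-1}I^nu_n. \tag{5.1}$$

All $u_n$ vanish on $[0,\frac12]$. Let $t=\frac12+s$ with $0\le s\le\frac12$, so that $s/2\le t(t-\frac12)\le s$. If $L$ is the distance from $n$ to the next larger square, then

$$a_L\le g_n(t)\le2a_L(1+2s)^{L+1},\qquad a_L:=\frac{2^{-2L-1}}{(L+1)!}.$$

Put $N:=k^2$ and $s_k:=T_k-\frac12=16a_{2k+1}$. We have $s_k\le a_{2k}$ and $(1+2s_k)^{2k+2}\le2$. There are three kinds of terms in (5.1) at $T_k$.

- If $n<(k+1)^2$ and $n\ne N$, then $L\le2k$. Thus $g_n\ge s_k$ on $[\frac12,T_k]$, and the term vanishes.
- If $n=N$, then $L=2k+1$ and $g_N\le s_k/4$ on $[\frac12,T_k]$. Hence $u_N(\frac12+s)\ge\frac12(s-s_k/2)_+$ there, and $I^Nu_N(T_k)\ge2^{-N-2}s_k^{N+1}/(N+1)!$.
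- If $n\ge(k+1)^2$, then $I^nu_n(T_k)\le s_k^{n+1}/(n+1)!\le s_k^{2k+1}\,s_k^{N+1}/(N+1)!$.

The absolute weights of the terms of the third kind sum to less than that of the $N$th term. Moreover,

$$s_k^{2k+1}\le2^{-4k(2k+1)}<2^{-N-2}.$$

So (5.1) is nonzero at $T_k$ and has the sign $(-1)^{N-1}=(-1)^{k-1}$. ∎

**Remark 5.1.** If the squares are replaced by any eventually periodic set of epochs, the same model has finite switching by Proposition 3.1.

Our results concern exact optimality. The differences between action values near an accumulation point are very small, so the results do not conflict with the computation of $\epsilon$-optimal policies by value iteration [2, 3, 5]. The constructions also use exact relations among transition probabilities. We do not know whether chattering can occur, for some fixed pattern, on an open set of transition probabilities.
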